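\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\hG}{\hat{\mathbf{G}}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The phase transition in dimension for $f$-divergence estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fixed dimension $d$, smooth $f$-divergences can be estimated from $T$ samples with
MSE $O(1/T)$ when $d$ derivatives are available. We determine how large $T$ must be, as $d$
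grows, before this rate holds. Let two otherwise arbitrary distributions on $[0,1]^d$ have a
likelihood ratio that is bounded below and has uniformly bounded partial derivatives up to
order $s$, where $d\le s\le\infty$. On the exponential scale, the parametric rate begins
exactly at
\[
T=\left(\cos\tfrac12+2\sin\tfrac14\right)^{4d}=(3.547\ldots)^d .
\]
Above this threshold a weighted ensemble estimator attains the efficient variance. Below it,
the worst-case MSE of every estimator exceeds $1/T$ by an exponential factor. The result
follows from a characterization of the minimax MSE that holds for every dimension and every
order of smoothness, together with the exact solution of an extremal problem in one variable.
\end{abstract}

\section{Introduction}

The $f$-divergence between distributions $P_1$ and $P_2$ with likelihood ratio $L=dP_1/dP_2$ is
\[
G=\int g(L)\,dP_2 .
\]
Examples include the Kullback-Leibler (KL), Hellinger and $\chi^2$ divergences, and the
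integral that defines the R\'enyi divergence. In applications such as feature selection the
data have many coordinates and their support is unknown, so the effect of the dimension $d$ on
the error is a central concern.

Moon and Hero~\cite{MH} plotted the predicted bias of a plug-in estimator against dimension and
sample size and observed a phase transition: the bias is small only while $d$ is small. They
proposed a weighted ensemble to remove the transition, and derived a mean squared error (MSE)
of $O(1/T)$ for densities with $d$ derivatives. Their analysis keeps $d$ fixed, so the
dimension remains in the constant. This leaves open the question that motivates the method. For
which pairs $(d,T)$ does any estimator have an MSE of order $1/T$?

We answer this question when the likelihood ratio is smooth and nothing is assumed about the
support of the distributions within the unit cube. Put
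\begin{equation}
\kappa=\left(\cos\tfrac12+2\sin\tfrac14\right)^2=1.8834\ldots\label{eq:kappa}
\end{equation}
The boundary of the parametric phase is $T=\kappa^{2d}$, or $d\approx0.79\ln T$. An ensemble
with offline weights reaches this boundary. No estimator crosses it, even if the derivatives of
all orders are bounded.

\subsection{Related Work}

Much is known for fixed $d$. The ensemble method of~\cite{SWH,MH} was extended to smoothness
above $d/2$ in~\cite{MSGH}. Krishnamurthy et al.~\cite{KKPW} reached the parametric rate at
smoothness $d/4$ for several divergences, and Berrett and Samworth~\cite{BS} constructed
efficient nearest neighbor estimators. Nguyen et al.~\cite{NWJ} and, recently, Holzmann and
Meister~\cite{HM} place the smoothness assumption on the likelihood ratio, as we do, and
obtain the parametric rate at smoothness above $d/2$. These results do not locate the sample
size at which the rate begins.

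For growing $d$, McDonald~\cite{McD} studies density estimation with a fixed order of
smoothness. Koltchinskii and Li~\cite{KL} use linear combinations of plug-in estimators for
smooth functionals of a high-dimensional parameter. Our normalization of the derivatives is the
standard one in information-based complexity. For it, Novak and Wo\'zniakowski~\cite{NW} used
multi-affine functions to prove that uniform approximation of $C^\infty$ functions needs
exponentially many measurements, and Kunsch~\cite{Kun} extended this to randomized methods.
We know of no earlier determination of the exact exponential base for a nonparametric
divergence problem. The sources of the tools that we use are credited where they appear.

Our results are the following. First, we bound the MSE of a weighted ensemble with constants
that do not depend on $d$ or on the distributions (Theorem~\ref{thm:ensemble}). Second, we show
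that for every class defined by bounds on partial derivatives a single quantity $N_T$
determines the minimax MSE, up to factors that are polynomial in $d$ and subpolynomial in $T$
(Theorem~\ref{thm:minimax}). Third, we evaluate $N_T$ within a factor of two when there are at
least $d$ derivatives and $T\ge3^d$. This gives the threshold $\kappa^{2d}$ and the exact error
exponent on both sides of it, which is our main result (Theorem~\ref{thm:main}). Finally, we
find the error exponent at every exponential sample size, on a cube of any side, when only the
mixed first derivatives are bounded (Theorem~\ref{thm:mixed}).

\subsection{Organization and Notation}

Section~\ref{sec:ensemble} defines the ensemble. Section~\ref{sec:application} states the
minimax results and outlines their proofs, and Section~\ref{sec:conclusion} concludes. The
appendices contain the complete proofs.

We observe independent samples $\bX_1,\dots,\bX_T$ from $P_2$ and $\bY_1,\dots,\bY_T$ from
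$P_1$. Quantities that depend on the samples are set in bold. We write $|\cdot|$ for a
Euclidean or Hilbert norm, $\|\cdot\|_2$ for the norm of $L^2(P_2)$, $\|\cdot\|_\infty$ for the
supremum norm, and $|\alpha|$ for the order of a multi-index. The variance of the influence
function of $G$, which is the efficient variance in the nonparametric model~\cite{BS}, is
\[
V=\var\left[g'(L(\bY_1))\right]+\var\left[g(L(\bX_1))-L(\bX_1)g'(L(\bX_1))\right].
\]
Positive constants $c$ and $C$ may depend on $g$ and on the parameters
$\epsilon_0,\epsilon_\infty,H,a,\eta$ introduced below. They never depend on $d$, $T$, the
order of smoothness, or the distributions.

\section{Weighted ensemble estimation}\label{sec:ensemble}

Let $g\in C^\infty(0,\infty)$. Let $\phi$ be a known measurable map from the sample space to
the unit ball of a separable Hilbert space. We use two conditions.
\begin{itemize}
\item $\mathcal C.1$: $0<\epsilon_0\le L\le\epsilon_\infty<\infty$.
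\item $\mathcal C.2$: There is a vector $\theta$ with $|\theta|^2\le N$ and
$\|L-\ip{\theta}{\phi}\|_\infty\le\Delta$.
\end{itemize}
Fix $0<\eta\le1/3$ and set $m=\lceil1/\eta\rceil$, $n=\lceil T^{1-\eta}\rceil$ and
$\gamma=T^{-2\eta}$. Assume that $T$ is large enough that $mn\le T/2$. Divide the first $mn$
pairs $(\bX_i,\bY_i)$ into $m$ blocks of size $n$. On each block, with its pairs numbered from
$1$ to $n$, compute
\[
\boldsymbol\theta_0=0,\qquad
\boldsymbol\theta_i=\boldsymbol\theta_{i-1}
+\gamma\left(\phi(\bY_i)-\ip{\boldsymbol\theta_{i-1}}{\phi(\bX_i)}\phi(\bX_i)\right),
\]
and clip the function $n^{-1}\sum_{i=0}^{n-1}\ip{\boldsymbol\theta_i}{\phi(\cdot)}$ to the
interval $[\epsilon_0/2,\,\epsilon_\infty+\epsilon_0/2]$. This is averaged stochastic gradient
descent~\cite{BM} for the least-squares ratio criterion of~\cite{KHS}. It gives independent
estimates $\hL_1,\dots,\hL_m$ of $L$.

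For a function $K$, the plug-in estimate in the variational form of~\cite{NWJ} is
\[
\hG[K]=\frac1{T-mn}\sum_{i>mn}\left\{g(K(\bX_i))-K(\bX_i)g'(K(\bX_i))+g'(K(\bY_i))\right\}.
\]
Let $\hG_l$ be the average of $\hG[l^{-1}\sum_{i\in I}\hL_i]$ over the subsets
$I\subseteq\{1,\dots,m\}$ of size $l$. The ensemble estimator is
\[
\hG_w=\sum_{l=1}^m w(l)\hG_l,\qquad w(l)=\frac{(-1)^{m-l}\,l^m}{l!\,(m-l)!}.
\]
These are generalized jackknife weights~\cite{SGO}. They satisfy offline constraints of the
kind used in~\cite{SWH,MH}, namely $\sum_lw(l)=1$ and $\sum_lw(l)l^{-j}=0$ for $0<j<m$. Here,
however, neither the weights nor their number depends on $d$.

\begin{thm}\label{thm:ensemble}
Under $\mathcal C.1$ and $\mathcal C.2$,
\[
\left|\sqrt{\bE(\hG_w-G)^2}-\sqrt{\frac VT}\right|
\le C\left(\frac1{T^{(1+\eta)/2}}+\frac N{T^{1-3\eta}}+\Delta^2\right).
\]
\end{thm}

\section{Application to smooth likelihood ratios}\label{sec:application}

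Let $\cS=[0,a]^d$. Let $\cD$ be a set of multi-indices that contains the unit vectors and is
closed under decreasing a coordinate. For a scalar or vector valued function $u$ on $\cS$ whose
derivatives indexed by $\cD$ are continuous, define
\[
\|u\|_\cD=\sup_{\alpha\in\cD}\ \sup_{x\in\cS}|\partial^\alpha u(x)| .
\]
We make the following assumptions.
\begin{itemize}
\item $(\mathcal A.0)$: $P_2$ is any distribution on $\cS$, and $dP_1=L\,dP_2$.
\item $(\mathcal A.1)$: $\epsilon_0\le L\le\epsilon_\infty$ on $\cS$, where
$0<\epsilon_0<1<\epsilon_\infty<\infty$.
\item $(\mathcal A.2)$: $\|L\|_\cD\le H$, where $H>1$.
\item $(\mathcal A.3)$: $g\in C^\infty(0,\infty)$ and $g''(1)\ne0$.
\end{itemize}
Let $R(d,T)$ be the minimax MSE for $G$ over the pairs $(P_1,P_2)$ that satisfy
$\mathcal A.0$--$\mathcal A.2$.

\subsection{Analysis of the minimax mean squared error}

Define
\[
N_T=\sup\left\{\sum_{j=1}^T\|\psi_j\|_\infty^2\ :\ \|(\psi_1,\dots,\psi_T)\|_\cD\le1\right\}.
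\]
This is the squared $2$-summing norm, computed with $T$ vectors~\cite{TJ}, of the inclusion of
the smoothness class in $C(\cS)$. Clearly $1\le N_T\le T$. It acts as an effective alphabet
size.

\begin{thm}\label{thm:minimax}
For every $\eta>0$ and all $d$, $T$ and $\cD$,
\[
c\left[\frac1T+\left(\frac{N_T}{d\ln(2d)\,T^{1+\eta}}\right)^2\right]
\le R(d,T)\le
C\left[\frac1T+\left(\frac{d\ln(2d)\,N_T}{T^{1-\eta}}\right)^2\right].
\]
For $T\ge C$ the upper bound is attained by the ensemble estimator, with a map $\phi$ that
depends only on $\cS$, $\cD$ and $T$.
\end{thm}

\subsection{Location of the phase transition}

\begin{thm}\label{thm:main}
Let $\cS=[0,1]^d$ and $\cD=\{\alpha:|\alpha|\le s\}$, where $d\le s=s(d)\le\infty$. Let
$\kappa$ be given by~\eqref{eq:kappa}. Fix $b>1$, let $T=\lceil b^d\rceil$, and let
$d\to\infty$.
\begin{enumerate}
\item[(i)] If $b>\kappa^2$, then for suitable $\eta$ and $\phi$ the ensemble estimator satisfies
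$T\,\bE(\hG_w-G)^2-V\to0$ uniformly over the model.
\item[(ii)] If $b<\kappa^2$, then $T\,R(d,T)$ grows exponentially in $d$.
\item[(iii)] If $b\ge3$, then $R(d,T)^{1/d}\to\max\{1/b,\ \kappa^2/b^2\}$.
\item[(iv)] If $b>\kappa$, then $R(d,T)\to0$. If $b<\kappa_0:=1+\sqrt3/2=1.8660\ldots$, then
$\liminf R(d,T)>0$.
\end{enumerate}
\end{thm}

The threshold $\kappa^2=3.547\ldots$ is thus the same for all divergences that satisfy
$\mathcal A.3$, for all values of $\epsilon_0,\epsilon_\infty,H$, and for all orders of
smoothness from $d$ to $\infty$. Part (iv) locates a second transition, the onset of
consistency, to within one percent in the base. For mixed smoothness the whole error exponent
is explicit.

\begin{thm}\label{thm:mixed}
Let $\cS=[0,a]^d$ for any $a>0$, and let $\cD=\{0,1\}^d$. For every $b>1$,
\[
\lim_{d\to\infty}R(d,\lceil b^d\rceil)^{1/d}
=\max\left\{\frac1b,\ \min\left\{1,\frac{(1+a)^2}{b^2}\right\}\right\}.
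\]
\end{thm}

In Theorem~\ref{thm:mixed} the feature map $\phi$ of the kernel $\exp(-\sum_i|x_i-y_i|)$
attains the exponent, and the ensemble then needs $O(dT^2)$ operations.

\subsection{Outline of the proofs}

The error of each $\hL_i$ is the sum of a centered noise, which is small at every point, and a
term that is small only in $L^2(P_2)$. The weights convert powers of one error into products of
independent errors. The noise then averages out, and the other term enters only through its
square. Independent copies are used for a similar purpose in~\cite{NR}.
Appendix~\ref{app:ensemble} proves Theorem~\ref{thm:ensemble} in this way.

For Theorem~\ref{thm:minimax}, a bound on $N_T$ produces a map $\phi$ that satisfies
$\mathcal C.2$. Conversely, if $N_T$ is large then the values of $L$ can be chosen freely on a
large finite set, and a large-alphabet problem can be placed on that set. The details are in
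Appendix~\ref{app:minimax}.

The constant $\kappa$ is the value of $\sup_TN_T$ for smooth functions on the unit interval.
The extremal curve $(\psi_1,\psi_2,\psi_3)$ is an arc of a unit circle, and its optimality
follows from a weighted Sobolev inequality of order three. The tensor power of that inequality
would use $3d$ derivatives. We choose the inequality for each coordinate according to the number
of derivatives already used, which reduces the order to $d$ at the cost of a factor of two.
Appendix~\ref{app:main} gives these arguments and proves Theorems~\ref{thm:main}
and~\ref{thm:mixed}.

\section{Conclusion}\label{sec:conclusion}

With $d$ or more bounded derivatives of the likelihood ratio, the $O(1/T)$ rate for
$f$-divergence estimation on the unit cube begins at $T=\kappa^{2d}$, and a weighted ensemble
is efficient beyond that point. Two questions remain open. The first is the exact base for
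consistency, which lies in $[\kappa_0,\kappa]$, together with the exact exponent for
$\kappa_0<b<3$. The second concerns densities that are smooth and bounded above and below on the
whole cube, as in~\cite{MH}, with constants independent of $d$. Our lower bounds use
distributions with sparse support, so they do not determine the threshold in that model.

\appendices

\section{Proof of Theorem~\ref{thm:ensemble}}\label{app:ensemble}

We use two inequalities from~\cite{Bur}, valid for integers $p\ge1$.
\begin{itemize}
\item[(M1)] If nonnegative adapted variables have sum at most $\beta$, then the sum of their
conditional expectations given the past has $p$th moment at most $C_p\beta^p$.
\item[(M2)] If martingale differences are bounded by $\beta$ and their conditional variances
have sum $\mathbf v$, then their sum has $2p$th moment at most
$C_p(\bE\mathbf v^p+\beta^{2p})$.
\end{itemize}
Put $\rho=N/(\gamma n)+\Delta^2+1/T$, and note that $\gamma^{m+1}\le T^{-2}\le\rho^2$.

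\begin{lem}\label{lem:split}
The error $\bF=\hL-L$ of one block can be written as $\bF=\bZ+\bA$, where for every integer
$p\ge1$ and every fixed function $W\in L^2(P_2)$,
\begin{equation}
\sup_x\bE\bZ(x)^{2p}\le C_p\gamma^p,\qquad
\bE\left(\int W\bZ\,dP_2\right)^2\le\frac{C\|W\|_2^2}n,\qquad
\bE\|\bA\|_2^4\le C\rho^2 .\label{eq:split}
\end{equation}
\end{lem}

\begin{proof}
Write $r=L-\ip\theta\phi$, $\boldsymbol\phi_i=\phi(\bX_i)$,
$\mathbf U_i=I-\gamma\boldsymbol\phi_i\otimes\boldsymbol\phi_i$ and
$\Sigma=\bE\,\boldsymbol\phi_i\otimes\boldsymbol\phi_i$. The vector
$\boldsymbol\zeta_i=\phi(\bY_i)-L(\bX_i)\boldsymbol\phi_i$ is bounded and centered, and
$\bE\ip{\boldsymbol\zeta_i}u^2\le C\ip u{\Sigma u}$ by $\mathcal C.1$. We have
$\boldsymbol\theta_i-\theta=\mathbf b_i+\mathbf e_i$, where
\[
\mathbf b_0=-\theta,\quad \mathbf b_i=\mathbf U_i\mathbf b_{i-1}+\gamma r(\bX_i)\boldsymbol\phi_i,
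\qquad
\mathbf e_0=0,\quad \mathbf e_i=\mathbf U_i\mathbf e_{i-1}+\gamma\boldsymbol\zeta_i .
\]
Let $\mathbf B=n^{-1}\sum_{i<n}\ip{\mathbf b_i}\phi$, $\bZ=n^{-1}\sum_{i<n}\ip{\mathbf e_i}\phi$
and $\bA=\bF-\bZ$.

For the first bound, fix $x$ and $i$. Set $\mathbf u_i=\phi(x)$ and
$\mathbf u_{j-1}=\mathbf U_j\mathbf u_j$. Then
$\ip{\mathbf e_i}{\phi(x)}=\gamma\sum_{j=1}^i\ip{\boldsymbol\zeta_j}{\mathbf u_j}$. The vector
$\mathbf u_j$ depends only on the pairs after the $j$th, so the summands are martingale
differences in reversed time. Since
$|\mathbf u_{j-1}|^2\le|\mathbf u_j|^2-\gamma\ip{\mathbf u_j}{\boldsymbol\phi_j}^2$, we have
$|\mathbf u_j|\le1$ and $\gamma\sum_j\ip{\mathbf u_j}{\boldsymbol\phi_j}^2\le1$. By (M1), the
$p$th moment of $\gamma\sum_j\ip{\mathbf u_j}{\Sigma\mathbf u_j}$ is at most $C_p$. Then (M2)
gives
\begin{equation}
\bE\ip{\mathbf e_i}{\phi(x)}^{2p}\le C_p\gamma^p ,\label{eq:point}
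\end{equation}
and averaging over $i$ proves the first bound.

For the second bound, write $\mathbf e_i=(I-\gamma\Sigma)\mathbf e_{i-1}+\gamma\boldsymbol\xi_i$
with
$\boldsymbol\xi_i=\boldsymbol\zeta_i-(\boldsymbol\phi_i\otimes\boldsymbol\phi_i-\Sigma)\mathbf e_{i-1}$.
These are martingale differences in forward time. By~\eqref{eq:point},
\[
\bE\ip{\boldsymbol\xi_i}u^2\le2\bE\ip{\boldsymbol\zeta_i}u^2
+2\int\bE\left[\ip{\mathbf e_{i-1}}{\phi(x)}^2\right]\ip{\phi(x)}u^2\,dP_2(x)\le C\ip u{\Sigma u}.
\]
Moreover $\sum_{i<n}\mathbf e_i=\sum_{j=1}^{n-1}D_j\boldsymbol\xi_j$, where
$D_j=\gamma\sum_{k=0}^{n-1-j}(I-\gamma\Sigma)^k$ commutes with $\Sigma$ and
$0\preceq\Sigma D_j\preceq I$. The vector $\int W\phi\,dP_2$ equals $\Sigma^{1/2}u$ for some
$u$ with $|u|\le\|W\|_2$. Hence
\[
\bE\left(\int W\bZ\,dP_2\right)^2=\frac1{n^2}\sum_j\bE\ip{\boldsymbol\xi_j}{D_j\Sigma^{1/2}u}^2
\le\frac C{n^2}\sum_j|\Sigma D_ju|^2\le\frac{C\|W\|_2^2}n .
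\]

For the third bound we use the standard potential argument for least mean squares. With
$\mathbf t_i=\ip{\mathbf b_{i-1}}{\boldsymbol\phi_i}$, and since $\gamma\le1$,
\[
|\mathbf b_i|^2-|\mathbf b_{i-1}|^2
\le2\gamma\mathbf t_i(r(\bX_i)-\mathbf t_i)+\gamma(r(\bX_i)-\mathbf t_i)^2
=\gamma\left(r(\bX_i)^2-\mathbf t_i^2\right).
\]
So $\sum_{i=1}^n\mathbf t_i^2\le n\rho$. The conditional expectation of $\mathbf t_i^2$ is
$\|\ip{\mathbf b_{i-1}}\phi\|_2^2$. By (M1) and convexity, $\bE\|\mathbf B\|_2^4\le C\rho^2$.
Before clipping, the estimate is $L+\bZ+\mathbf B-r$. Clipping is $1$-Lipschitz, moves $L+\bZ$
by at most $|\bZ|$, and leaves $L+\bZ$ unchanged when $|\bZ|\le\epsilon_0/2$. Therefore
\[
|\bA|\le|\mathbf B|+\Delta+|\bZ|1_{\{|\bZ|>\epsilon_0/2\}},\qquad
\bA^2\le C\left(\mathbf B^2+\Delta^2+|\bZ|^{m+1}\right).
\]
The third bound now follows from the first.
\end{proof}

The statistic $\hG[L]$ has mean $G$ and variance $V/(T-mn)$. Its standard deviation differs from
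$\sqrt{V/T}$ by at most $CT^{-1/2-\eta}$. It therefore suffices to prove that
\begin{equation}
\bE(\hG_w-\hG[L])^2\le C\left(T^{-1-\eta}+\rho^2\right).\label{eq:goal}
\end{equation}

Let $K$ be a fixed function with values in the clipping interval. Then $\hG[K]-\hG[L]$ has
variance at most $C\|K-L\|_2^2/T$. By Taylor expansion, its mean is
\[
\int\left\{g(K)+g'(K)(L-K)-g(L)\right\}dP_2
=\sum_{j=2}^m\int c_j\,(K-L)^j\,dP_2+O\left(\int|K-L|^{m+1}dP_2\right),
\]
where the $c_j$ are bounded functions that do not depend on $K$. Apply this conditionally on the
$m$ blocks. Since $\bE\|\bF_i\|_2^2\le C(\gamma+\rho)$, the conditional variance contributes at
most $C(\gamma+\rho)/T$ to~\eqref{eq:goal}.

For the conditional mean, compare the coefficients of $z^j$ in the polarization identity
\[
\sum_{I\subseteq\{1,\dots,m\}}(-1)^{m-|I|}\Big(\sum_{i\in I}(1+zt_i)\Big)^m=m!\prod_{i=1}^m(1+zt_i).
\]
For $0\le j\le m$ this gives
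\[
\sum_{l=1}^mw(l)\binom ml^{-1}\sum_{|I|=l}\Big(\frac1l\sum_{i\in I}t_i\Big)^j
=\binom mj^{-1}\sum_{|I|=j}\ \prod_{i\in I}t_i .
\]
Thus the conditional mean of $\hG_w-\hG[L]$ is a bounded linear combination of the integrals
$\int c_{|I|}\prod_{i\in I}\bF_i\,dP_2$ with $|I|\ge2$, plus a remainder of order
$\sum_i\int|\bF_i|^{m+1}dP_2$.

Because $\bF_i$ is bounded, $|\bF_i|^{m+1}\le C(|\bZ_i|^{m+1}+\bA_i^2)$. The remainder therefore
has second moment at most $C\rho^2$. In one of the integrals, suppose that $1,2\in I$, and let
$\mathbf W$ be the product of the factors other than $\bF_1$ and $\bF_2$. It is bounded and
independent of the first two blocks. Write
\[
\int\mathbf W\bF_1\bF_2\,dP_2
=\int(\mathbf W\bF_2)\bZ_1\,dP_2+\int(\mathbf W\bA_1)\bZ_2\,dP_2+\int\mathbf W\bA_1\bA_2\,dP_2 .
\]
Apply the second bound of~\eqref{eq:split} to the first two terms, conditionally on the other
blocks, and apply Cauchy-Schwarz to the third. The second moment is at most
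$C\{(\gamma+\rho)/n+\rho^2\}$. Finally, $\gamma/n\le T^{-1-\eta}$ and
$\rho/n\le\rho^2+n^{-2}\le\rho^2+T^{-1-\eta}$. This proves~\eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

We first reduce the norm $\|\cdot\|_\cD$ to finitely many functionals. Let
$\Gamma=Cd\ln(2dT)\ge1$, with $C$ sufficiently large.

\begin{lem}\label{lem:net}
There are a linear operator $J$ and a set $\Lambda$ of at most $e^\Gamma$ linear functionals
such that, for scalar or vector valued $u$,
\[
\|Ju-u\|_\infty\le\frac{\|u\|_\cD}{4T},\qquad
\|Ju\|_\cD\le\max_{\lambda\in\Lambda}|\lambda u|+\frac{\|u\|_\cD}T .
\]
Each $\lambda u$ is a number in $[0,1]$ times an average of one derivative $\partial^\alpha u$
with $\alpha\in\cD$. In particular, $|\lambda u|\le\|u\|_\cD$.
\end{lem}

\begin{proof}
Let $\varepsilon=1/(4Td(1+a))$, and let $Ju(x)$ be the average of $u$ over the cube
$(1-\varepsilon)x+\varepsilon\cS\subseteq\cS$. The first inequality follows from the bound on
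the first derivatives. The derivative $\partial^\alpha Ju(x)$ is $(1-\varepsilon)^{|\alpha|}$
times the average of $\partial^\alpha u$ over the same cube. Its norm is at most $\|u\|_\cD/T$
if $|\alpha|>\varepsilon^{-1}\ln T$. It changes by at most $\|u\|_\cD/T$ if each coordinate of
$x$ moves by at most $\varepsilon a/(2dT)$. Take for $\Lambda$ the functionals
$u\mapsto\partial^\alpha Ju(x)$ with $\alpha\in\cD$, $|\alpha|\le\varepsilon^{-1}\ln T$, and $x$
in a grid of that mesh.
\end{proof}

\subsection{Upper bound}

The next lemma is a finite version of Pietsch's domination theorem~\cite{Pie}. We prove it by
multiplicative weights~\cite{FS}. For a probability vector $\xi$ on $\Lambda$, write
$M_\xi(u)=\sum_\lambda\xi(\lambda)(\lambda u)^2$.

\begin{lem}\label{lem:domination}
There is a $\xi$ such that, for all scalar $u$,
\[
\|u\|_\infty^2\le9N_T\left(M_\xi(u)+\frac\Gamma T\|u\|_\cD^2\right).
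\]
\end{lem}

\begin{proof}
Suppose not. For $j=1,\dots,T$, let $\xi_j(\lambda)$ be proportional to
$\exp\sum_{i<j}(\lambda\psi_i)^2$, and let $\psi_j$ violate the inequality for $\xi_j$, with
$\|\psi_j\|_\cD=1$. Put $\Psi=(\psi_1,\dots,\psi_T)$ and $M=\sum_jM_{\xi_j}(\psi_j)$. Since
$e^t\le1+2t$ on $[0,1]$, step $j$ multiplies the normalizing sum by at most
$1+2M_{\xi_j}(\psi_j)$. Hence $\max_\lambda|\lambda\Psi|^2\le\Gamma+2M$. As
$\|\Psi\|_\cD\le\sqrt T$, Lemma~\ref{lem:net} gives $\|J\Psi\|_\cD^2\le2\Gamma+4M+2$. By the
definition of $N_T$,
\[
\sum_j\|\psi_j\|_\infty^2\le2\sum_j\|J\psi_j\|_\infty^2+1
\le2N_T(2\Gamma+4M+2)+1\le9N_T(M+\Gamma).
\]
This contradicts the sum of the $T$ violated inequalities.
\end{proof}

By the Hahn-Banach theorem, a linear functional dominated by the sum of two seminorms is the sum
of two functionals dominated by one seminorm each. Apply this to $u\mapsto u(x)$. For each $x$
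we obtain a vector $\phi(x)$ in the unit ball of $\mathbb R^\Lambda$ such that, for all $u$,
\[
|u(x)-\ip{\theta_u}{\phi(x)}|\le3\sqrt{N_T\Gamma/T}\,\|u\|_\cD,\qquad
\theta_u=3\sqrt{N_T}\left(\sqrt{\xi(\lambda)}\,\lambda u\right)_{\lambda\in\Lambda}.
\]
Rounding $x$ to a fine finite grid makes $\phi$ measurable and adds an arbitrarily small error.
So $\mathcal C.2$ holds throughout the model with
\begin{equation}
N=9H^2N_T,\qquad\Delta^2=16H^2N_T\Gamma/T .\label{eq:features}
\end{equation}
Theorem~\ref{thm:ensemble}, with a smaller value of $\eta$, gives the upper bound for $T\ge C$.
For $T<C$ the bound holds because $G$ is bounded.

\subsection{Lower bound}

Call a finite subset of $\cS$ \emph{$\delta$-shattered} if every function from it to
$[-\delta,\delta]$ extends to a function $u$ with $\|u\|_\cD\le1$.

\begin{lem}\label{lem:sauer}
Let $z_1,\dots,z_k\in\cS$. Suppose that for at least half of the vectors
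$\sigma\in\{\pm1\}^k$ there is a $u$ with $\|u\|_\cD\le1$ and $\sigma_ju(z_j)\ge\delta$ for all
$j$. Then some $\lfloor k/2\rfloor$ of the points form a $\delta$-shattered set.
\end{lem}

\begin{proof}
There are more than $\sum_{i<\lfloor k/2\rfloor}\binom ki$ such vectors. By the Sauer-Shelah
lemma~\cite{Sau}, they realize every sign pattern on some $\lfloor k/2\rfloor$ coordinates.
Restrict the corresponding functions to those points. The convex hull of the restrictions has
support function at least $\delta\sum_j|y_j|$ in each direction $y$, so it contains
$[-\delta,\delta]^{\lfloor k/2\rfloor}$.
\end{proof}

The next lemma uses moment matching, as in large-alphabet estimation~\cite{WY,HJW}.

\begin{lem}\label{lem:alphabet}
Let $\eta>0$. If a set of $K\ge C$ points is $\delta$-shattered, then
$R(d,T)\ge c\,\delta^4\min\{1,K/T^{1+\eta}\}^2$.
\end{lem}

\begin{proof}
Let $r=\lceil1/\eta\rceil$. The function $1/(t(1-t))$ has a nonzero divided difference of order
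$r+1$ on $[1/3,2/3]$. Normalize the positive and negative coefficients of this divided
difference. We obtain two finitely supported laws on $[1/3,2/3]$ with equal moments up to order
$r$ and different means of $1/(t(1-t))$.

Select a point $z_0$ and $k=\lfloor(K-1)/2\rfloor$ disjoint pairs of other points from the set.
Let $\mu=\min\{1/k,\,T^{-1-\eta}/16\}$ and $\beta=c_1\delta$. Draw $t_1,\dots,t_k$ independently
from one of the two laws. On the $j$th pair, let $P_2$ have masses $\mu t_j$ and $\mu(1-t_j)$,
and let $P_1$ have masses $\mu(t_j+\beta)$ and $\mu(1-t_j-\beta)$. Put the remaining mass at
$z_0$. On these points $|L-1|\le3\beta$. So $L$ extends to $\cS$ with $\|L-1\|_\cD\le3c_1$,
and $\mathcal A.1$ and $\mathcal A.2$ hold if $c_1$ is small. Also,
\[
G=g(1)+\mu\sum_{j=1}^k\left(\frac{g''(1)\beta^2}{2t_j(1-t_j)}+O(\beta^3)\right).
\]
Take $c_1$ small and $K$ large. By Chebyshev's inequality there are two intervals, at distance
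at least $ck\mu\beta^2$, that contain $G$ with probability at least $7/8$ under the respective
priors.

The probability of a given sample is a product over $j$ of polynomials in $t_j$. The degree of
the $j$th polynomial is the number of observations in the $j$th pair. Hence the two mixtures
give the same probability to each sample in which no pair is hit more than $r$ times. The other
samples have total probability at most $k(2T\mu)^{r+1}\le2T(2T\mu)^r\le1/4$. The mixtures are
thus within $1/4$ in total variation. Under one of the priors, any estimator errs by at least
half the distance between the intervals with probability at least $1/4$.
\end{proof}

We now prove the lower bound of Theorem~\ref{thm:minimax}. Let $P_2$ be uniform on two opposite
vertices of $\cS$, and let $L(x)=1+t(2x_1/a-1)$. Then $G=(g(1+t)+g(1-t))/2$ has a nonzero
derivative at a small fixed $t>0$. Le Cam's two-point argument, applied to $t$ and
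$t+c/\sqrt T$, gives $R(d,T)\ge c/T$.

Next choose $\Psi=(\psi_1,\dots,\psi_T)$ with $\|\Psi\|_\cD\le1$ and points $z_j$ with
$N':=\sum_j\psi_j(z_j)^2\ge N_T/2$. Put $\omega=\sqrt{N'}/(1+\ln T)$. We may assume that $\omega$
exceeds a large constant, since otherwise the bound $c/T$ suffices. Let
$n_j=\lceil T\psi_j(z_j)^2/N'\rceil$, so that $\sum_jn_j\le2T$. Let $D$ be the $T\times T$ matrix
with rows $\sqrt{n_j/T}\,\Psi(z_j)$, and let $s_1\ge s_2\ge\cdots$ be its singular values. Then
$\sum_is_i\ge\sum_j|D_{jj}|\ge\sqrt{N'}$. Hence $ks_k\ge\omega$ for some $k\le T$. This $k$ is
large, because $s_k\le\sqrt2$.

We use the restricted invertibility theorem in the following form~\cite{SS}. If
$\sum_{i=1}^Mv_iv_i^\top=I_k$, then some $\lfloor k/4\rfloor$ of the vectors $v_i$ have Gram
matrix at least $\frac k{4M}I$. By the singular value decomposition there is a linear contraction
$B:\mathbb R^T\to\mathbb R^k$ with $BD^\top DB^\top=s_k^2I_k$. Apply the theorem to the vectors
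$B\Psi(z_j)/(s_k\sqrt T)$, each repeated $n_j$ times. We obtain $\lfloor k/4\rfloor$ points
$z_j$ for which the vectors $\Psi(z_j)$ have Gram matrix at least
$(ks_k^2/8)I\succeq\delta_0^2I$, where $\delta_0^2=\omega^2/(8k)$.

For signs $\sigma$ on these points, let $y_\sigma$ be the shortest solution of the equations
$\ip y{\Psi(z_j)}=\delta_0\sigma_j$, and let $u_\sigma=\ip{y_\sigma}\Psi$. The map
$\sigma\mapsto y_\sigma$ is a linear contraction. So $\|u_\sigma\|_\cD\le\sqrt T$, and each
$\lambda u_\sigma$ is a linear form in $\sigma$ whose coefficient vector has norm at most one.
By Hoeffding's inequality, $\max_\lambda|\lambda u_\sigma|\le3\sqrt\Gamma$ for at least half of
the sign vectors. For these, Lemma~\ref{lem:net} gives
\[
\|Ju_\sigma\|_\cD\le4\sqrt\Gamma,\qquad
\sigma_jJu_\sigma(z_j)\ge\delta_0-\frac1{4\sqrt T}\ge\frac{\delta_0}2 .
\]
By Lemma~\ref{lem:sauer}, a set of $\lfloor k/8\rfloor$ points is
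$\delta_0/(8\sqrt\Gamma)$-shattered. Lemma~\ref{lem:alphabet} then gives
\[
R(d,T)\ge c\left(\frac{\omega^2}{\Gamma T^{1+\eta}}\right)^2 .
\]
Since $\eta$ is arbitrary, the powers of $\ln T$ can be absorbed. This completes the proof.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:mixed}}\label{app:main}

A \emph{design} is a finite nonnegative measure $\nu$ on pairs $(\alpha,y)$ such that
\[
\|u\|_\infty^2\le\int(\partial^\alpha u(y))^2\,d\nu(\alpha,y)
\]
for all sufficiently differentiable $u$. Summing over the components of $\Psi$ shows that $N_T$
is at most the mass of any design that uses only $\alpha\in\cD$. On $[0,a]$, integrating $2uu'$
from both endpoints gives the design
\begin{equation}
\|u\|_\infty^2\le\frac{u(0)^2+u(a)^2}2+\frac12\int_0^a(u^2+u'^2).\label{eq:first}
\end{equation}
It has mass $1+a/2$ on order zero and mass $a/2$ on order one. On the unit interval, higher
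derivatives allow a smaller mass. In the next two lemmas we translate this interval to $[-h,h]$
and write
\[
h=\tfrac12,\quad p=\sin\tfrac14,\quad q=\cos\tfrac14,\qquad\text{so that}\qquad
\sin h=2pq,\quad1-\cos h=2p^2,\quad\sqrt\kappa=\cos h+2p .
\]

\begin{lem}\label{lem:design}
There is a design on $[-h,h]$ with masses $m_0,\dots,m_3$ on the orders $0,\dots,3$ such that
\[
\sum_km_k=\kappa,\qquad\sum_k2^{k-1}m_k\le\kappa .
\]
\end{lem}

\begin{proof}
Define
\[
W(x)=(q-\tan h)\cos x+p\sin|x|,\qquad
v(x)=\frac1{10}\begin{cases}\frac18-x^2,&|x|\le\frac14,\\[2pt] (h-|x|)^2,&\frac14\le|x|\le h,\end{cases}
\]
and consider the quadratic form
\[
Q(u)=\frac{u(-h)^2+u(h)^2}{2\cos h}
+\frac12\int_{-h}^h\left\{(2W-W(h))\,u'^2+(W(h)-W)\,u''^2+v\,(u'+u''')^2\right\}dx .
\]
We show that $\sqrt\kappa\,Q$ is the required design.

\emph{Positivity of the weights.} We have $W(0)=0.4226\ldots$, $W(h)=0.4894\ldots$ and
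$W'(h)=0.0145\ldots>0$, and $W''=-W<0$ on $(0,h)$. Thus $W$ increases on $[0,h]$, and Taylor
expansion at $h$ gives $W(h)-W(x)\ge0.21(h-|x|)^2$. The function $v$ is continuously
differentiable, $v=v'=0$ at $\pm h$, and
\[
|v''|=\frac15\ \text{ a.e.},\qquad\frac{(h-|x|)^2}{20}\le v(x)\le\frac{(h-|x|)^2}{10}.
\]
Integration by parts gives $2\int vu'u'''=\int v''u'^2-2\int vu''^2$. So the integrand in $Q$
can be replaced by
\[
(2W-W(h)+v+v'')\,u'^2+(W(h)-W-2v)\,u''^2+v\,u'''^2 .
\]
All three weights are nonnegative. In particular,
\begin{equation}
Q(u)\ge\frac1{40}\int_{-h}^h(h-|t|)^2u'''(t)^2\,dt .\label{eq:third}
\end{equation}

\emph{An orthogonal system.} Let $Q(\cdot,\cdot)$ be the associated bilinear form, and let $f$
be $\sin$ or $\cos$. Then $f'+f'''=0$. One integration by parts reduces the integral part of
$Q(f,u)$ to $\frac12\int(Wf'+W'f'')u'$. The factor $Wf'+W'f''$ equals $q-\tan h$ for $f=\sin$,
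and it equals $-p\operatorname{sign}(x)$ for $f=\cos$. Therefore
\[
Q(1,u)=\frac{u(h)+u(-h)}{2\cos h},\qquad Q(\sin,u)=q\,\frac{u(h)-u(-h)}2,
\]
\[
Q(\cos-\cos h,\,u)=p\left(u(0)-\frac{u(h)+u(-h)}2\right).
\]
Hence $1$, $\sin x$ and $\cos x-\cos h$ are $Q$-orthogonal, and the values of $Q$ on them are
$1/\cos h$, $2pq^2$ and $2p^3$. They are also orthogonal to every function that vanishes at
$-h$, $0$ and $h$. Write $u=u_0+r$, where $u_0$ is in their span and $r$ vanishes at these three
points. Then $Q(u)=Q(u_0)+Q(r)$, and $u_0(x)^2\le k(x)Q(u_0)$ with
\[
k(x)=\cos h+\frac{\sin^2x}{2pq^2}+\frac{(\cos x-\cos h)^2}{2p^3}.
\]
This is a quadratic polynomial in $\cos x$ that equals $\sqrt\kappa$ at $x=0$ and at $x=h$. Its
leading coefficient is $1/(2p^3)-1/(2pq^2)>30.8$. Since $\sin t\ge0.95t$ on $[0,h]$,
\begin{equation}
\sqrt\kappa-k(x)\ge30.8\,(1-\cos x)(\cos x-\cos h)\ge6.9\,x^2(h^2-x^2).\label{eq:dip}
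\end{equation}

\emph{The remainder.} By symmetry assume that $0<x<h$. The Peano formula for the divided
difference of $r$ gives
\[
r(x)=\frac{x(x^2-h^2)}6\int_{-h}^hB(t)r'''(t)\,dt ,
\]
where $B$ is the quadratic B-spline with knots $-h,0,x,h$, normalized to be a probability
density. Explicitly,
\[
B(t)=\frac{6(h+t)^2}{h+x}\quad(t\le0),\qquad
B(t)=\frac{6(h-t)^2}{h-x}-\frac{3(x-t)_+^2}{x(h^2-x^2)}\quad(t\ge0).
\]
As $h\pm x\le1$, we have $B(t)\le6(h-|t|)^2/(h^2-x^2)$. Jensen's inequality
and~\eqref{eq:third} give
\[
r(x)^2\le\frac{x^2(h^2-x^2)^2}{36}\int Br'''^2\le\frac{20}3\,x^2(h^2-x^2)\,Q(r).
\]
By Cauchy-Schwarz and~\eqref{eq:dip},
\[
u(x)^2\le\left(k(x)+\tfrac{20}3x^2(h^2-x^2)\right)Q(u)\le\sqrt\kappa\,Q(u).
\]
So $\sqrt\kappa\,Q$ is a design.

\emph{The masses.} For every $j$, the squares of the $j$th derivatives of $\cos$ and $\sin$ add
up to one. The total mass is therefore
\[
\sqrt\kappa\,\{Q(\cos)+Q(\sin)\}=\sqrt\kappa\,(\cos h+2p^3+2pq^2)=\kappa .
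\]
Finally, $m_0=\sqrt\kappa/\cos h=1.56\ldots$, so $m_1+m_2<0.33$, and
$m_3=\frac12\sqrt\kappa\int v<0.01$. Hence $\sum_k2^{k-1}m_k<0.79+0.66+0.04<\kappa$.
\end{proof}

\begin{lem}\label{lem:value}
In the setting of Theorem~\ref{thm:main}, $N_T\le2\kappa^d$ for all $T$, and $N_T\ge\kappa^d$
for $T\ge3^d$.
\end{lem}

\begin{proof}
We show by induction on $r$ that for every integer $j\ge0$ there is a design on $[-h,h]^r$ with
orders at most $r+j$ and mass at most $(1+2^{-j})\kappa^r$. The case $r=0$ is trivial. For the
induction step, apply a one-dimensional design in the first variable. Use
Lemma~\ref{lem:design} if $j\ge2$, and use~\eqref{eq:first} if $j\le1$. To each resulting term
of order $k$, apply in the other variables the design for the pair $(r-1,\,j+1-k)$. In both
cases $j+1-k\ge0$, and the total order is at most $r+j$. If the one-dimensional design has
masses $m_k$, then the total mass is at most
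\[
\kappa^{r-1}\Big(\sum_km_k+2^{-j}\sum_k2^{k-1}m_k\Big).
\]
For $j\ge2$ the bracket is at most $(1+2^{-j})\kappa$ by Lemma~\ref{lem:design}. For $j\le1$ it
equals $2+\frac54\,2^{-j}$, which is also at most $(1+2^{-j})\kappa$. Taking $r=d$ and $j=0$
proves the upper bound.

For the lower bound, let $\Psi=(\psi_-,\psi_0,\psi_+)$ with
\[
\psi_\pm(x)=\frac{q\cos h\pm\sin x}{\sqrt2},\qquad\psi_0(x)=\cos x-(1-p)\cos h .
\]
Every derivative of $\Psi$ of positive order has norm one, and on $[-h,h]$,
\[
|\Psi(x)|^2=1-2(1-p)(\cos x-\cos h)\cos h\le1 .
\]
Also $\psi_0(0)=p\sqrt\kappa$ and $\psi_\pm(\pm h)=q\sqrt{\kappa/2}$, and the squares of these
three values add up to $\kappa$. The $3^d$ components of
$\Psi(x_1)\otimes\cdots\otimes\Psi(x_d)$ therefore give $N_T\ge\kappa^d$.
\end{proof}

For smaller sample sizes we use a random code.

\begin{lem}\label{lem:code}
In the setting of Theorem~\ref{thm:main}, for every $b_1\in(1,\kappa_0)$ there is a $\delta>0$
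such that, for all large $d$, some set of at least $b_1^d$ points is $\delta$-shattered.
\end{lem}

\begin{proof}
Let $t=2-\sqrt3$, so that $(1+t^2)/2=(1-t)^2=1/\kappa_0$. For $z\in\{0,1\}^d$ let
\[
\chi_z(x)=\prod_{i=1}^d\left(1-(1-t)|x_i-z_i|\right).
\]
This function is multi-affine on $[0,1]^d$. For a multi-affine $u$, the norm $\|u\|_\cD$ is the
maximum of $|\tau u|$ over the $3^d$ functionals $\tau$ that take, in each variable, the value
at $0$, the value at $1$, or the slope. We have $|\tau\chi_z|\le1$, and
$\bE(\tau\chi_z)^2=\kappa_0^{-d}$ when $z$ is uniform on the vertices.

Draw $k=4\lceil b_1^d\rceil$ independent uniform vertices $z_j$. Write $\chi_j=\chi_{z_j}$ and
$\omega=k\kappa_0^{-d}$, which is exponentially small. For a sufficiently large integer $r$ that
depends only on $b_1$, the following events have probability tending to one.
\begin{enumerate}
\item For every $\tau$, fewer than $r$ of the numbers $|\tau\chi_j|$ exceed $1/d$. The failure
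probability is at most $3^d(d^2\omega)^r$.
\item For every $\tau$, the squares of the remaining numbers have sum at most $2/d$. By
Chernoff's bound for these squares multiplied by $d^2$, the failure probability is at most
$3^d\exp(2d^2\omega-2d)$.
\item At least half of the indices $i$ satisfy $\sum_{j\ne i}\chi_j(z_i)^2\le\sqrt\omega$. By
Markov's inequality, the failure probability is at most $2\sqrt\omega$.
\end{enumerate}
Fix such an outcome and keep only the indices in 3). For uniform random signs, let
$u_\sigma=\sum_j\sigma_j\chi_j$. By Hoeffding's inequality, outside an event of probability at
most
\[
2\cdot3^de^{-9d/4}+2k\exp\left(-\frac1{8\sqrt\omega}\right)\to0,
\]
we have $\|u_\sigma\|_\cD\le r+3$ and $\sigma_iu_\sigma(z_i)\ge1/2$ for all retained $i$.
Lemma~\ref{lem:sauer} completes the proof, with $\delta=1/(2r+6)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
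For (i), choose $\eta$ with $b^{1/2-3\eta}>\kappa$. By~\eqref{eq:features} and
Lemma~\ref{lem:value}, the right side in Theorem~\ref{thm:ensemble}, multiplied by $\sqrt T$, is
at most
\[
C\left(T^{-\eta/2}+\frac{\kappa^d(T^{3\eta}+\Gamma)}{\sqrt T}\right)\to0 .
\]
Since $V\le C$, this proves (i).

Part (iii) and the first statement of (iv) follow from Theorem~\ref{thm:minimax} and
Lemma~\ref{lem:value} on letting $\eta$ tend to zero. Part (iii) implies (ii) for
$3\le b<\kappa^2$.

For every $b_1\in(1,\kappa_0)$ and $\eta>0$, Lemmas~\ref{lem:alphabet} and~\ref{lem:code} give
\[
R(d,T)\ge c\,\delta^4\min\left\{1,\ b_1^{2d}/T^{2+2\eta}\right\}
\]
for large $d$, with $\delta$ independent of $d$. This proves the second statement of (iv).
Since $\kappa_0^2>3$, it also proves (ii) for $1<b<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
The tensor power of~\eqref{eq:first} gives $N_T\le(1+a)^d$. The right side of~\eqref{eq:first}
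is the squared norm of the Hilbert space with reproducing kernel $e^{-|x-y|}$ on $[0,a]$. So the
feature map of the product kernel satisfies $\mathcal C.2$ with $N=H^2(1+a)^d$ and $\Delta=0$.

For the lower bound, let $z_1,\dots,z_d$ be independent. Give each of them density $1/(1+a)$ on
$[0,a]$ and an atom of mass $1/(2+2a)$ at each endpoint. Direct integration gives
$\bE e^{-2|t-z_i|}\le1/(1+a)$ for all real $t$. Let $f$ be the convolution of $e^{-|t|}$ with a
smooth probability density, and let $u_z(x)=\prod_if(x_i-z_i)$. Then $\|u_z\|_\cD\le1$ and
$\|u_z\|_\infty\ge f(0)^d$. By Jensen's inequality, $\bE(\lambda u_z)^2\le(1+a)^{-d}$ for every
$\lambda\in\Lambda$. Apply Lemma~\ref{lem:domination} to $u_z$, take expectations, and let the
smoothing density concentrate at zero. This gives
\[
1\le9N_T\left((1+a)^{-d}+\frac\Gamma T\right),\qquad\text{so}\qquad
N_T\ge\frac1{18}\min\left\{(1+a)^d,\ \frac T\Gamma\right\}.
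\]
Together with $N_T\le T$, these bounds show that $N_T^{1/d}\to\min\{1+a,\,b\}$ for
$T=\lceil b^d\rceil$. Theorem~\ref{thm:minimax} completes the proof.
\end{proof}

\end{document}
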